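# A safeguarded QP-free feasible method with a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Pu (2011) stated global and superlinear convergence theorems for a QP-free filter method. We show that their hypotheses are inconsistent if read literally, and that both theorems fail as stated under the natural corrected readings. We then prove the two conclusions for a repaired method, which keeps its iterates strictly feasible and solves at most two linear systems per iteration. If the data are continuously differentiable and the initial feasible level set is bounded, every limit point is a Fritz John point. It is a KKT point if it satisfies the Mangasarian–Fromovitz condition, which is automatic for convex constraints. If the data are $C^2$ near a limit point that satisfies linear independence, strict complementarity and second-order sufficiency, and a Dennis–Moré condition holds, the whole sequence converges Q-superlinearly.

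*Keywords:* Constrained optimization; QP-free algorithm; Fritz John point; Global convergence; Superlinear convergence; Counterexample

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\},\tag{NLP}$$

with $f,g_j:\mathbb R^n\to\mathbb R$ continuously differentiable. Write

$$D=\{x: g(x)<0\},\qquad I(x)=\{j:g_j(x)=0\},\qquad L(x,\lambda)=f(x)+\lambda^Tg(x),$$

and let $\bar D$ be the closure of $D$. A Karush–Kuhn–Tucker (KKT) pair is a solution $(x,\lambda)$ of

$$\nabla_xL(x,\lambda)=0,\qquad g(x)\le0,\qquad\lambda\ge0,\qquad\lambda^Tg(x)=0.$$

QP-free methods replace the quadratic subproblems of sequential quadratic programming by linear systems. Feasible methods of this kind were developed by Panier, Tits and Herskovits [2], Qi and Qi [3], and Yang, Li and Qi [4]. Pu, Zhou and Zhang [5] modified [3] in order to drop linear independence of the active gradients and uniform positive definiteness of the Hessian approximations. The recent analysis of Tang et al. [6] uses both assumptions and illustrates the usual route. It bounds the inverses of the coefficient matrices, estimates several directions and multipliers, and then shows that an arc search eventually accepts the unit step.

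Wang and Pu [1] combined such a method with a filter. We call their algorithm WP. Their Theorem 4.1 asserts that every limit point is a KKT point, and their Theorem 5.1 asserts superlinear convergence. **These statements have no non-vacuous proof.** Their literal hypotheses are contradictory (Proposition 2.2). Once the evident misprints are corrected, a strongly convex problem in one variable refutes both statements (Example 6.1).

In this paper we therefore prove the two conclusions for a repaired algorithm, and not for WP itself. The repair is chosen to make the proofs short.

- Global convergence follows from one compactness argument. It uses no matrix estimate, no Lipschitz constant and no bound on KKT multipliers.
- Superlinear convergence follows from quadratic growth, because any nearby feasible point as good as the corrected Newton point is superlinearly close to the solution. We never have to determine which step is accepted.

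The ingredients are known. Minimizing the function $q$ below over the simplex is the dual direction-finding problem of Pironneau and Polak [8], a relative of the Topkis–Veinott method [7]. See [9] for a recent method that solves a subproblem of this type at each iteration. We make only one step of Frank–Wolfe type [10] on it per iteration. Similar ideas are aggregation with null steps [11] and single-loop weight updates in multiobjective optimization [12,13].

The working set and the correction step follow [2,14], and the Newton estimate is the classical one of [15,16]. A cubic descent test appears in [17]. Lee and Wright [18] use error bounds and growth conditions to avoid the Maratos effect in convex regularized problems. Our contribution consists of the counterexamples and of a combination of these ingredients that admits a short proof. No result from these papers is used in our proofs.

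## 2. Preliminaries

Norms are Euclidean, and *feasible* means $g(x)\le 0$. For sequences, $a_k=o(b_k)$ means $\|a_k\|\le\epsilon_kb_k$ for large $k$, with $\epsilon_k\to0$.

### 2.1. Definitions and a proposition

Let $\Delta=\{w=(w_0,\dots,w_m)\ge0:\sum_j w_j=1\}$, with vertices $e_0,\dots,e_m$. Define

$$p(x,w)=-w_0\nabla f(x)-\sum_{j\in I}w_j\nabla g_j(x),\qquad q(x,w)=\tfrac12\|p(x,w)\|^2-\sum_{j\in I}w_jg_j(x).$$

**Definition 2.1.** A feasible $x$ and a vector $w\in\Delta$ form a *Fritz John pair* if $p(x,w)=0$ and $w_jg_j(x)=0$ for all $j\in I$. We then call $x$ a *Fritz John point*.

**Definition 2.2.** The *Mangasarian–Fromovitz condition* (MFCQ) holds at a feasible $x$ if some $v$ satisfies $\nabla g_j(x)^Tv<0$ for all $j\in I(x)$.

MFCQ holds if the active gradients are linearly independent. It also holds if all $g_j$ are convex and $D\neq\emptyset$: take $v=x'-x$ with $x'\in D$.

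**Proposition 2.1.** *Let $x$ be feasible, let $w\in\Delta$, and write $p=p(x,w)$ and $q=q(x,w)$.*

(I) *We have $q\ge0$, with equality exactly when $(x,w)$ is a Fritz John pair.*

(II) *If $q=0$ and MFCQ holds at $x$, then $w_0>0$ and $(x,(w_1,\dots,w_m)/w_0)$ is a KKT pair.*

(III) *If $w$ minimizes $q(x,\cdot)$ on each segment $[w,e_j]$, $0\le j\le m$, then*

$$\nabla f(x)^Tp\le-q,\qquad g_j(x)+\nabla g_j(x)^Tp\le-q\quad(j\in I).$$

**Proof.** (I) The terms $\frac12\|p\|^2$ and $-w_jg_j(x)$ are all nonnegative.

(II) If $w_0=0$, then $w$ is supported on $I(x)$, and $0=-p^Tv=\sum_{j\in I(x)}w_j\nabla g_j(x)^Tv<0$. Hence $w_0>0$, and we may divide by it.

(III) We have

$$\frac{\partial q}{\partial w_0}=-\nabla f(x)^Tp,\qquad \frac{\partial q}{\partial w_j}=-g_j(x)-\nabla g_j(x)^Tp\quad(j\in I).$$

The derivative in each direction $e_j-w$ is nonnegative. Thus $\partial q/\partial w_j\ge w^T\nabla_wq=q+\frac12\|p\|^2\ge q$ for $0\le j\le m$. □

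### 2.2. The hypotheses and the filter of Wang and Pu

This subsection is needed only for the comparison with [1]. The global assumptions there are as follows.

- **A1:** $\bar D$ is bounded.
- **A2:** $D\ne\emptyset$, and $S=\{x\in\bar D:f(x)\le f(x^0)\}$ is bounded.
- **A3:** $f$ and the $g_j$ have Lipschitz gradients, and $L$ is Lipschitz on $\mathbb R^{n+m}$.
- **A4:** The matrices $H^k$ are positive definite and uniformly bounded.

**Proposition 2.2.** *Assumptions A1–A3 are inconsistent. If $\nabla L$, in place of $L$, is Lipschitz on $\mathbb R^{n+m}$, then every $g_j$ is affine.*

**Proof.** Apply the Lipschitz inequality to $(x,\lambda)$ and $(x',\lambda)$, where $\lambda_j=t$ and the other components vanish. Divide by $t$ and let $t\to\infty$. For $L$ this gives $g_j(x)=g_j(x')$ for all $j,x,x'$. Then $D$ is $\emptyset$ or $\mathbb R^n$, contrary to A1–A2. For $\nabla L$ it gives $\nabla g_j(x)=\nabla g_j(x')$. □

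There are two natural corrections of the last clause of A3.

- **A3′:** $\nabla L$ is Lipschitz on $\mathbb R^{n+m}$.
- **A3″:** $L$ and $\nabla L$ are Lipschitz on bounded sets.

WP uses a function $\psi(a,b)$ that vanishes exactly when $a,b\ge0$ and $ab=0$. It sets $\Phi_1=(\psi(-g_j(x),\lambda_j))_{j\in I}$ and $\Phi=(\nabla_xL,\Phi_1)$. Its filter stores pairs $(h_i,f_i)$ with $h_i\ge0$. For a fixed small $\gamma>0$, a trial point is accepted if for each $i$

$$\|\Phi_1\|_\infty\le(1-\gamma)h_i\quad\text{or}\quad f\le f_i-\gamma h_i.\tag{1}$$

We need only one branch of WP, which involves its parameters $c_1,\nu,\varepsilon_0,\mu_j^k,M_0$. Put

$$V_k=H^k+c_1\min\{1,\|\Phi\|_\infty^\nu\}I_n,$$

with $\Phi$ evaluated at the current point and multiplier. Suppose that the working set $\{j:-\varepsilon_0\mu_j^k\le g_j(x^k)\le0\}$ is empty, that $\|V_k^{-1}\|_\infty<M_0$, and that $\nabla f(x^k)\neq0$. Then Steps 1–4 of WP produce the trial point

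$$x^k-V_k^{-1}\nabla f(x^k).\tag{2}$$

Step 5 makes it the next iterate if (1) holds. Restoration is called only when $\Phi_1\ne0$.

The printed algorithm needs three conventions in order to be run.

1. Multipliers outside the working set are zero, including at $k=0$.
2. The expression $\Phi_1(x^k,d^k)$ in Steps 5 and 10 means $\Phi_1$ at the current point and multiplier.
3. An accepted step is followed by the update in Step 10. The printed jump goes to the backtracking Step 9.

## 3. Description of the algorithm

We replace the filter by a comparison of the values of

$$F_k(y)=f(y)+\|y-x^k\|^3.$$

For $J\subseteq I$, let $g_J=(g_j)_{j\in J}$. The symbol $\mathbf 1$ denotes a vector of ones.

**Algorithm 3.1.**

*Step 0. Initialization.* Choose $x^0\in D$, $w^0\in\Delta$ and $\tau\in(2,3)$. Set $k=0$.

*Step 1. Weights.* Let $w^{k+1}$ minimize $q(x^k,\cdot)$ over the union of the segments $[w^k,e_j]$, $0\le j\le m$.

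*Step 2. Safeguard point.* Put $p^k=p(x^k,w^k)$. If $\nabla f(x^k)^Tp^k\ge0$, set $z^k=x^k$. Otherwise set $z^k=x^k+t_kp^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$g(x^k+tp^k)<0,\qquad F_k(x^k+tp^k)\le f(x^k)+\tfrac t2\nabla f(x^k)^Tp^k.\tag{3}$$

*Step 3. Corrected Newton point.* Choose a symmetric positive definite $H^k$. Let

$$J_k=\{j\in I:w_j^k+g_j(x^k)>0\},$$

and let $A_k$ have the columns $\nabla g_j(x^k)$, $j\in J_k$. If these columns are linearly independent, compute $d^k$ and $s^k$ from

$$\begin{pmatrix}H^k&A_k\\A_k^T&0\end{pmatrix}\begin{pmatrix}d^k\\u^k\end{pmatrix}=-\begin{pmatrix}\nabla f(x^k)\\g_{J_k}(x^k)\end{pmatrix},\tag{4}$$

$$s^k=-A_k(A_k^TA_k)^{-1}\bigl(g_{J_k}(x^k+d^k)+\|d^k\|^\tau\mathbf 1\bigr).\tag{5}$$

For $J_k=\emptyset$ these mean $H^kd^k=-\nabla f(x^k)$ and $s^k=0$. Set $y^k=x^k+d^k+s^k$ if this point is defined and lies in $D$. Otherwise set $y^k=z^k$.

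*Step 4. Update.* Choose any $x^{k+1}\in D$ with

$$F_k(x^{k+1})\le\min\{F_k(z^k),F_k(y^k)\},\tag{6}$$

for instance the better of $z^k$ and $y^k$. Increase $k$ by one and return to Step 1.

Every step is well defined. Step 1 minimizes $m+1$ polynomials of degree at most two on $[0,1]$, which is done in closed form. The search in Step 2 ends because $D$ is open and $p^k$ is a descent direction. The matrix in (4) is nonsingular because $H^k$ is positive definite and $A_k$ has full column rank.

Step 4 admits trial points from any other source, including WP, provided they lie in $D$ and satisfy (6). We omit a stopping test, so the sequence is infinite and may repeat points.

## 4. Global convergence of the algorithm

**Assumptions.** In this section we assume only A2, in addition to $f,g_j\in C^1$.

**Lemma 4.1.** *The iterates lie in the compact set $S$, the values $f(x^k)$ converge, and $x^{k+1}-x^k\to0$.*

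**Proof.** By (6) and Step 2,

$$f(x^{k+1})+\|x^{k+1}-x^k\|^3\le F_k(z^k)\le f(x^k).$$

Since $f$ is bounded below on $S$, all three claims follow. □

**Theorem 4.1.** *Let $f,g_j\in C^1$ and let A2 hold. Then Algorithm 3.1 satisfies $q(x^k,w^k)\to0$, and every limit point $x^*$ of $\{x^k\}$ is a Fritz John point. If MFCQ holds at $x^*$, in particular if all $g_j$ are convex, then $x^*$ is a KKT point.*

**Proof.** Let $Q=\limsup_k q(x^k,w^k)$. Since $S\times\Delta$ is compact, $0\le Q<\infty$, and there is an infinite index set $K$ along which

$$q(x^{k+1},w^{k+1})\to Q,\qquad(x^k,w^k)\to(\bar x,\bar w).$$

By Lemma 4.1 and the uniform continuity of $q$ on $S\times\Delta$, also $q(x^k,w^{k+1})\to Q$ along $K$. The definition of $Q$ and Step 1 therefore give

$$q(\bar x,\bar w)\le Q\le q\bigl(\bar x,\bar w+t(e_j-\bar w)\bigr)\qquad(0\le t\le1,\ 0\le j\le m).$$

Taking $t=0$ shows that $q(\bar x,\bar w)=Q$. Thus Proposition 2.1(III) applies at $(\bar x,\bar w)$. With $\bar p=p(\bar x,\bar w)$, it gives $\nabla f(\bar x)^T\bar p\le-Q$ and, as $t\downarrow0$,

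$$g_j(\bar x+t\bar p)\le(1-t)g_j(\bar x)-tQ+o(t)\qquad(j\in I),$$

$$f(\bar x+t\bar p)+\|t\bar p\|^3-f(\bar x)-\tfrac t2\nabla f(\bar x)^T\bar p\le-\tfrac t2Q+o(t).$$

Suppose $Q>0$. Fix $\bar t\in\{1,\frac12,\frac14,\dots\}$ for which all these left-hand sides are negative. By continuity, for large $k\in K$ the value $\bar t$ satisfies (3), and $\nabla f(x^k)^Tp^k\le-Q/2$. Hence $t_k\ge\bar t$ and

$$f(x^{k+1})\le F_k(z^k)\le f(x^k)-\bar tQ/4$$

for infinitely many $k$. This contradicts the convergence of $f(x^k)$, so $Q=0$.

Every limit point $x^*$ extends to a limit point $(x^*,w^*)$ of $\{(x^k,w^k)\}$, and $q(x^*,w^*)=0$. Proposition 2.1(I) and (II) finish the proof. □

Under A3′ the constraints are affine. Theorem 4.1 then gives, for Algorithm 3.1, the full conclusion of [1, Theorem 4.1] with no added hypothesis. Under A3″, Example 6.2 shows that no algorithm can guarantee KKT limit points without a further condition.

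## 5. Superlinear convergence of the algorithm

**Assumptions.** We keep A2. Let $x^*$ be a limit point of $\{x^k\}$ near which $f$ and $g$ are $C^2$, and put $I_*=I(x^*)$. We use the labels of [1], whose assumption B1 (convergence of $H^k$) is not needed.

- **B2:** $W=\nabla^2_{xx}L(x^*,\lambda^*)$ satisfies $v^TWv>0$ whenever $v\ne0$ and $\nabla g_j(x^*)^Tv=0$ for all $j\in I_*$.
- **B3:** The gradients $\nabla g_j(x^*)$, $j\in I_*$, are linearly independent, and $\lambda_j^*>0$ for $j\in I_*$.
- **B4:** $(H^k-W)d^k=o(\|d^k\|)$ along the iterations at which $d^k$ is defined.

Here $\lambda^*$ is the KKT multiplier at $x^*$, which exists and is unique by Theorem 4.1 and linear independence. B4 is the Dennis–Moré condition, which we impose on the Newton step (4). In [1] it is printed without the brackets and refers to the trial step of WP.

**Lemma 5.1.** *For feasible $x\to x^*$,*

$$f(x)-f(x^*)=\tfrac12(x-x^*)^TW(x-x^*)+\sum_{j\in I_*}\lambda_j^*|g_j(x)|+o(\|x-x^*\|^2).\tag{7}$$

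*Moreover, there are $c,\rho>0$ such that*

$$f(x)-f(x^*)\ge c\|x-x^*\|^2\quad\text{for all feasible }x\text{ with }\|x-x^*\|\le2\rho.\tag{8}$$

**Proof.** Formula (7) is the Taylor expansion of $L(\cdot,\lambda^*)$ at its stationary point $x^*$.

If (8) fails, there are feasible points $x_i=x^*+\sigma_iv_i$ with $\sigma_i\downarrow0$, $\|v_i\|=1$, $v_i\to v$ and $\limsup_i(f(x_i)-f(x^*))/\sigma_i^2\le0$. By (7) and B3, $v^TWv\le0$ and $g_j(x_i)=O(\sigma_i^2)$ for $j\in I_*$. The latter gives $\nabla g_j(x^*)^Tv=0$ for $j\in I_*$, which contradicts B2. □

**Lemma 5.2.** *We have $x^k\to x^*$. For large $k$, $J_k=I_*$ and $A_k$ has full column rank.*

**Proof.** By Lemma 4.1, $f(x^k)\to f(x^*)$. Choose $k_0$ such that $\|x^{k_0}-x^*\|<\rho$ and, for all $k\ge k_0$,

$$\|x^{k+1}-x^k\|<\rho,\qquad f(x^k)-f(x^*)<c\rho^2.$$

If $k\ge k_0$ and $\|x^k-x^*\|<\rho$, then (8) applies to $x^{k+1}$ and gives $\|x^{k+1}-x^*\|<\rho$. So (8) applies to all later iterates, and $x^k\to x^*$.

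By Theorem 4.1, Proposition 2.1(II) and the uniqueness of $\lambda^*$, the only limit point of $\{w^k\}$ is $(1,\lambda^*)/(1+\sum_j\lambda_j^*)$. Hence $w_j^k+g_j(x^k)$ has a positive limit for $j\in I_*$ and a negative limit for $j\in I\setminus I_*$. The rank statement follows from B3. □

**Lemma 5.3.** *Put $r^k=x^k-x^*$. Then $y^k-x^*=o(\|r^k\|)$ and $g_{I_*}(y^k)=o(\|r^k\|^2)$.*

**Proof.** Let $k$ be large. Substitute B4 and the expansions

$$\nabla f(x^k)+A_k\lambda^*_{I_*}=Wr^k+o(\|r^k\|),\qquad g_{I_*}(x^k)=A_k^Tr^k+o(\|r^k\|)$$

into (4). The result is

$$\begin{pmatrix}W&A_k\\A_k^T&0\end{pmatrix}\begin{pmatrix}r^k+d^k\\u^k-\lambda^*_{I_*}\end{pmatrix}=o(\|r^k\|+\|d^k\|).$$

These matrices have a nonsingular limit. Indeed, let $A_*=\lim A_k$. If $Wv+A_*u=0$ and $A_*^Tv=0$, then $v^TWv=0$, so $v=0$ by B2 and $u=0$ by B3. Thus $r^k+d^k=o(\|r^k\|+\|d^k\|)$. Since $\|d^k\|\le\|r^k\|+\|r^k+d^k\|$, we obtain

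$$r^k+d^k=o(\|r^k\|),\qquad d^k=O(\|r^k\|).\tag{9}$$

The second row of (4) gives $g_{I_*}(x^k+d^k)=O(\|d^k\|^2)$. By (5), $s^k=O(\|d^k\|^2)$, and so

$$g_{I_*}(x^k+d^k+s^k)=g_{I_*}(x^k+d^k)+A_k^Ts^k+O(\|d^k\|^3)=-\|d^k\|^\tau\mathbf 1+O(\|d^k\|^3).\tag{10}$$

If $I_*\ne\emptyset$, then $d^k\ne0$, because $A_k^Td^k=-g_{I_*}(x^k)>0$. As $\tau<3$, all components of (10) are eventually negative. The other constraints are eventually negative at $x^k+d^k+s^k$ because this point tends to $x^*$. Hence $y^k=x^k+d^k+s^k$ for large $k$. Both estimates now follow from (9), (10), the bound on $s^k$, and $\tau>2$. □

**Theorem 5.1.** *Let A2 hold, and let $x^*$ be a limit point of Algorithm 3.1 near which $f$ and $g$ are $C^2$. If B2–B4 hold, then $x^k\to x^*$ and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

**Proof.** Convergence is Lemma 5.2. By (7) and Lemma 5.3, $f(y^k)-f(x^*)=o(\|r^k\|^2)$ and $\|y^k-x^k\|=O(\|r^k\|)$. For large $k$, (8) and (6) give

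$$c\|r^{k+1}\|^2\le f(x^{k+1})-f(x^*)\le f(y^k)-f(x^*)+\|y^k-x^k\|^3=o(\|r^k\|^2).\qquad\square$$

## 6. Test problems

Both problems have one variable and are analysed exactly.

**Example 6.1 (WP need not approach a KKT point).** Choose a smooth, even, positive function $\varphi$ with

$$\varphi(0)=\tfrac72,\qquad\varphi(x)=6\ \text{ for }|x|\ge1,\qquad\int_0^1\varphi=8.$$

Define $f$ by $f''=\varphi$ and $f(0)=f'(0)=0$. Then $f$ is even and strongly convex, $f'$ is globally Lipschitz, and $f'(x)=6x+2\operatorname{sgn}x$ for $|x|\ge1$. Take

$$g_1(x)=x-3,\qquad g_2(x)=-x-3,\qquad H^k=\tfrac72\ \text{ for all }k.$$

The only KKT point is $x^*=0$. It has no active constraints, and $W=\frac72=H^k$. Assumptions A1, A2, A3′, A3″, A4 and B1–B4 all hold.

Run WP with the conventions of Section 2.2, starting from $x^0=2$, with $\varepsilon_0=M_0=c_1=\frac12$ and $\mu_j^k=1$. Suppose $1\le|x^k|\le2$. Then $g_j(x^k)\le-1$, so the working set is empty and the multipliers vanish. Hence $\|\Phi\|_\infty=|f'(x^k)|\ge8$, which gives $V_k=4$ and $V_k^{-1}<M_0$. The trial point (2) is

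$$x^k-\tfrac14f'(x^k)=-\tfrac12\bigl(x^k+\operatorname{sgn}x^k\bigr),$$

and its modulus again lies in $[1,2]$.

At a feasible point with zero multipliers, $\Phi_1=0$. The trial point therefore passes (1), and restoration is not called. By induction,

$$x^k=(-1)^k(1+2^{-k}).$$

The limit points $\pm1$ are not KKT points, contrary to [1, Theorem 4.1]. Also $|x^{k+1}-x^*|/|x^k-x^*|\to1$, contrary to [1, Theorem 5.1] as stated. We make no claim about a variant of the latter that assumes $x^*$ to be a limit point of the WP iterates.

The values $f(x^k)$ decrease strictly, so requiring simple descent would not repair WP. The defect is that $\Phi_1$ does not involve $\nabla_xL$, and (1) imposes no sufficient decrease when $\Phi_1=0$. On the same problem, with the same $H^k$, Algorithm 3.1 converges superlinearly to $0$ by Theorems 4.1 and 5.1.

**Example 6.2 (MFCQ cannot simply be omitted).** Let

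$$f(x)=x,\qquad g_1(x)=-\frac{x^3}{1+x^2},\qquad g_2(x)=x-1.$$

Then $D=(0,1)$, the feasible set is $[0,1]$, and A1, A2 and A3″ hold. Since $g_1'(0)=0$, complementarity forces $\lambda_1g_1'(x)=0$ at every feasible point. Stationarity would then require $1+\lambda_2=0$ with $\lambda_2\ge0$. So this problem has no KKT point.

## 7. Conclusions

The convergence theorems of [1] are vacuous as printed, and they fail as stated under the corrected readings of Section 2.2. Their conclusions hold for Algorithm 3.1, which is feasible and QP-free but uses the comparison (6) in place of the filter. For $C^1$ data, a bounded level set gives Fritz John limit points, and these are KKT points under MFCQ. For data that are $C^2$ near a limit point, B2–B4 give Q-superlinear convergence of the whole sequence.

The brevity of the proofs comes from the design of the algorithm. We have not tested its numerical efficiency, and the local result still requires strict complementarity.
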